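# The generalized gradient in control problems with one play operator: a sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J52, 49M25, 34C55, 68Q17, 52B12.

*Key words and phrases.* Play operator, Clarke's generalized gradient, NP-completeness, extended formulations.

## Abstract

We study the implicit Euler discretization of a quadratic tracking problem for the scalar equation $z'=az+b\mathcal P[z]+u+\ell(t)$, where $\mathcal P$ is the play operator and $a,b$ are fixed rational numbers. For sufficiently fine partitions and data in binary notation, the exact test of Clarke stationarity is NP-complete if $b(a+b)>0$ and takes polynomial time otherwise. In the first case, for infinitely many $k$, the generalized gradient of some problem with $k$ time steps needs $2^{\Omega(k/\log k)}$ inequalities in any exact linear extended formulation. These lower bounds carry over to the discretized elastoplastic oscillator, and the NP-hardness carries over to the undiscretized scalar problem with $a=0\ne b$.

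## 1 Introduction

Hysteresis operators are usually not differentiable, and the control problems that contain them are nonsmooth. We refer to Brokate and Sprekels [4] for the operators, and to Brokate [2] and Brokate and Christof [3] for optimality conditions. Sprekels and Tiba [14] proposed to discretize such problems completely and to work with the generalized gradient of Clarke [5]. For the play operator they observed that finitely many operations produce the vectors that generate this set. Its element of least norm then gives a search direction and a stopping test.

We ask whether "finitely many" can be improved to "polynomially many". The question already arises for the scalar linear system

$$z'=az+by+u+\ell(t)\quad\text{in }[0,1],\qquad z(0)=1, \tag{1.1}$$

$$y=\mathcal P[z],\qquad y(0)=0, \tag{1.2}$$

with the cost functional

$$J(u)=\frac12\int_0^1\big(|z-z^d|^2+|u|^2\big)\,dt. \tag{1.3}$$

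Here $\mathcal P$ is the play operator with threshold $1$, $\ell$ is a given load and $z^d$ is a given target. The rational numbers $a,b$ are fixed. Only the number $k$ of time steps, the load, the target and the control under examination are input.

For the implicit Euler scheme with $k\ge k_0(a,b)$, we answer the question for every pair $(a,b)$.

* If $b(a+b)>0$, deciding whether zero belongs to the generalized gradient is NP-complete. Every correlation polytope occurs as a face of such a gradient. Its extension complexity, which is at most $2^k$, reaches $2^{\Omega(k/\log k)}$ for infinitely many $k$. This last bound needs no complexity hypothesis.
* If $b(a+b)\le0$, the element of least norm can be computed exactly in polynomial time.

For example, $z'+\mathcal P[z]=u+\ell$ is hard. The same equation with the stop operator $z-\mathcal P[z]$ in place of the play is not, unless P = NP. The lower bounds concern exact computation with data in binary notation. We claim nothing about approximation to a fixed accuracy.

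The closest earlier result is due to Tian and So [15], who proved that testing Clarke stationarity is strongly NP-hard for piecewise affine functions. Ye [19] studied the parameterized version, and Bolte et al. [1] showed that it is NP-hard to find two distinct Clarke subgradients of a ReLU network. Wu and He [18] proved NP-hardness of optimal switching between two matrices whose size is part of the input. In all these results the reduction is free to design the function or the system. Here it must work with one prescribed scalar equation and a uniform grid, and no instance can be written into the coefficients. Moreover, our kinks are linearly independent, so that the existence of a descent direction is easy to decide, as Griewank and Walther [9] showed in general.

The new step is a block of three time steps that selects one sign in a partition problem. An exact dissipation inequality, in the sense of Willems [17], turns the solutions of that problem into a face of the generalized gradient.

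Section 2 reduces the generalized gradient to a recursion with two parameters. Section 3 contains the lower bounds and Section 4 the polynomial method. Section 5 treats the elastoplastic oscillator, the undiscretized problem, and the penalized cost to which the algorithm of [14] is applied.

We write $\partial$ for the generalized gradient and $J^\circ(u;w)$ for its support function, the Clarke directional derivative. Inequalities between vectors are componentwise.

## 2 Discretization

Let $h=1/k$ and $z^d,\ell\in\mathbb R^k$. As in [14], the discretized problem is

$$\operatorname{Min}\Big\{J_k(u)=\frac h2\sum_{j=1}^k\big(|z_j-z^d_j|^2+|u_j|^2\big)\Big\}, \tag{$\mathbf P_k$}$$

where $z_0=1$, $y_0=0$ and

$$z_j=z_{j-1}+h(az_j+by_j+u_j+\ell_j), \tag{2.1}$$

$$y_j=\max\{z_j-1,\min\{z_j+1,y_{j-1}\}\}. \tag{2.2}$$

Gradients refer to the scalar product $\langle u,w\rangle=h\sum_j u_jw_j$. We put

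$$\delta=1-h(a+b),\qquad \lambda=\frac1{1-ha},\qquad \rho=\delta-\lambda hb,\qquad \kappa=\lambda h^2b(a+b). \tag{2.3}$$

Fix $k_0=k_0(a,b)$ such that, for all $k\ge k_0$, we have $h(|a|+|b|)\le\frac12$ and

$$\tfrac34\le\rho\le\tfrac54,\qquad k|\kappa|\le\tfrac1{20}. \tag{2.4}$$

We always assume $k\ge k_0$. For $a=0$, $b=-1$, one may take $k_0=20$. Note that $\kappa$ has the sign of $b(a+b)$.

Introduce the switching variables $v_j=z_j-y_{j-1}$. Then (2.2) reads

$$y_j-y_{j-1}=v_j-\max\{-1,\min\{1,v_j\}\}. \tag{2.5}$$

Once the earlier steps are known, (2.1) makes $hu_j$ a piecewise affine function of $v_j$ with the positive slopes $1-ha$ and $\delta$. Hence the state is unique, and $u\mapsto v$ is a piecewise affine homeomorphism of $\mathbb R^k$.

Let $\Theta_j$ be $\{1\}$, $\{0\}$ or $\{0,1\}$ according as $|v_j|<1$, $|v_j|>1$ or $|v_j|=1$. Put $\Theta(u)=\Theta_1\times\dots\times\Theta_k$ and $e_j=z_j-z^d_j$.

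**Proposition 2.1** *We have $\partial J_k(u)=u+\operatorname{conv}\{p^\theta;\ \theta\in\Theta(u)\}$, where $p=p^\theta$ solves, with $p_{k+1}=R_{k+1}=0$,*

$$R_j=\theta_j(p_j+R_{j+1}),\qquad (1-ha)p_j=p_{j+1}+he_j+hb(1-\theta_j)(p_j+R_{j+1}). \tag{2.6}$$

**Proof.** Suppose first that $|v_j|\ne1$ for all $j$, so that $\Theta(u)=\{\theta\}$. Then $J_k$ is quadratic near $u$. A variation $w$ of $u$ produces variations $\zeta,\eta$ of $z,y$ with $\zeta_0=\eta_0=0$ and

$$(1-ha)\zeta_j-\zeta_{j-1}-hb\eta_j=hw_j,\qquad \eta_j=\theta_j\eta_{j-1}+(1-\theta_j)\zeta_j.$$

Multiplying the second equation by $p_j+R_{j+1}$ and summing gives

$$\sum_j p_j\eta_j=\sum_j(1-\theta_j)(p_j+R_{j+1})\zeta_j.$$

Multiplying the first by $p_j$ and summing then gives $\langle p,w\rangle=\langle e,\zeta\rangle$. Thus $\nabla J_k(u)=u+p^\theta$.

The remaining controls lie in finitely many hyperplanes. By [5, Theorem 2.5.1], $\partial J_k(u)$ is the convex hull of the limits of gradients taken outside this null set. Since $u\mapsto v$ is a homeomorphism, the words $\theta$ that occur arbitrarily close to $u$ are exactly those of $\Theta(u)$. $\square$

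**Remark.** By (2.5) and (2.1), each component of $y$, $z$ and $u$ is a sum of functions of the single variables $v_j$. The same therefore holds for the ordinary directional derivative of $J_k$ in the coordinates $v$. So, for all $a,b$, a direction with negative derivative exists if and only if one of the $2k$ signed coordinate directions has this property. This is an instance of [9]. Clarke stationarity is the weaker condition, but it will turn out to be the hard one to test.

From now on we number the steps of the adjoint equation backwards, $i=k+1-j$, and keep the names $p,R,e,\theta,\Theta_i$. In (2.6) we have $(1-\theta_j)(p_j+R_{j+1})=p_j+R_{j+1}-R_j$, and $p_j=\lambda(p_{j+1}+he_j)$ if $\theta_j=1$. Hence (2.6) takes the form

$$R_i=\theta_i(R_{i-1}+\lambda p_{i-1}+\gamma'e_i),\qquad p_i=\alpha p_{i-1}+\mu(R_{i-1}-R_i)+\gamma e_i, \tag{2.7}$$

with $p_0=R_0=0$ and $\alpha=1/\delta$, $\mu=hb/\delta$, $\gamma=h/\delta$, $\gamma'=\lambda h$.

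We compare (2.7) with the recursion

$$q_i=\theta_ic_i,\qquad c_i=\beta_i+\rho q_{i-1}-\kappa\sum_{l\le i-2}q_l,\qquad q_0=0. \tag{2.8}$$

Denote its solution by $q^\theta$, and let $K(\beta)=\operatorname{conv}\{q^\theta;\ \theta\in\{0,1\}^k\}$.

**Lemma 2.2** *Consider (2.7) with any coefficients such that $\alpha,\mu,\gamma'\neq0$, and take*

$$\rho=(1-\lambda\mu)/\alpha,\qquad \kappa=\lambda\mu(\alpha-1)/\alpha^2 \tag{2.9}$$

*in (2.8). There are a linear bijection $e\mapsto\beta$ and, for each $e$, an affine bijection $\Psi$ of $\mathbb R^k$ such that $p^\theta=\Psi(q^\theta)$ for all $\theta$.*

**Proof.** Put $q_i=\alpha^{-i}R_i$ and $E_i=\gamma\sum_{l\le i}\alpha^{-l}e_l$. Dividing the second equation in (2.7) by $\alpha^i$ and summing, we get

$$\alpha^{-i}p_i=E_i-\mu q_i-\mu(1-\alpha^{-1})\sum_{l<i}q_l.$$

This defines $\Psi$. Substituting it into the first equation gives (2.8), with $\beta_i=\gamma'\alpha^{-i}e_i+\lambda\alpha^{-1}E_{i-1}$. Both maps are triangular with nonzero diagonal. $\square$

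For the coefficients of the Euler scheme, (2.9) agrees with (2.3). If $b\ne0$ and the data are rational, the maps of the lemma and their inverses are computable in polynomial time.

We say that the system is *at rest* if $u_j+\ell_j=-a$ for all $j$. Then $z_j=1$, $y_j=0$ and $v_j=1$ for all $j$, so every word is admissible. For $b\ne0$ we obtain

$$\partial J_k(u)=u+\Psi(K(\beta)). \tag{2.10}$$

Here $\Psi$ and $\beta$ depend on the target but not on $u$, and every $\beta$ comes from some target.

## 3 Lower bounds

In this section $b(a+b)>0$. About (2.8) we use only the inequalities (2.4) and $\kappa>0$.

For weights $r\in[2,3]^m$ and signs $\tau\in\{-1,1\}^m$, let $s_t=r_1\tau_1+\dots+r_t\tau_t$ and $s_0=0$. Define

$$Q(r)=\operatorname{conv}\big\{(\tau_t,\ \tau_ts_{t-1})_{t=1}^m;\ \tau\in\{-1,1\}^m,\ s_m=0\big\}\subset\mathbb R^{2m}.$$

**Proposition 3.1** *Assume (2.4), $\kappa>0$ and $3m\le k$. For each $r\in[2,3]^m$ there are $\beta\in\mathbb R^k$ and an injective affine map $\Lambda:\mathbb R^{2m}\to\mathbb R^k$ such that $\Lambda(Q(r))$ is a face of $K(\beta)$. For rational $r,\rho,\kappa$, both are computable in polynomial time.*

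**Proof.** Put $A_t=(1-\kappa)^tr_t$ and $n_t=\kappa(A_1+\dots+A_t)$, with $n_0=0$. By (2.4), $A_t\in[1,3]$. Choose

$$\beta_{3t-2}=n_{t-1}+3A_t,\qquad\beta_{3t-1}=n_{t-1}-A_t,\qquad\beta_{3t}=n_{t-1}+3A_t\qquad(1\le t\le m),$$

and $\beta_i=n_m+1$ for $i>3m$. We shall use the affine functions

$$\xi_t(q)=n_t-\kappa\sum_{l\le3t}q_l,\qquad\xi_0=0.$$

*Step 1: a first face.* Let $I=\{3,6,\dots,3m\}\cup\{3m+1,\dots,k\}$. We claim that, for $i\in I$,

$$c_i>0\quad\text{whenever }q^\theta_l=0\text{ for all }l\in I\text{ with }l<i. \tag{3.1}$$

Along the way we prove by induction that $|\xi_t|\le21\kappa t$ as long as $q_3=\dots=q_{3t}=0$.

Consider block $t$, and assume $q_3=\dots=q_{3t-3}=0$. Write

$$A=A_t,\qquad \xi=\xi_{t-1},\qquad q'=q_{3t-2},\qquad q''=q_{3t-1},$$

$$X=3A+\xi,\qquad Y=A-\xi,\qquad H=\rho X-Y.$$

The induction hypothesis gives $|\xi|\le7\kappa k<\frac12\le\frac A2$. Hence

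$$\tfrac52A\le X\le\tfrac72A,\qquad\tfrac12A\le Y\le\tfrac32A,\qquad\tfrac38A\le H\le\tfrac{31}8A.$$

By (2.8),

$$c_{3t-2}=X,\qquad c_{3t-1}=\rho q'-Y,\qquad c_{3t}=X-\kappa q'+\rho q''.$$

The pairs $(\theta_{3t-2},\theta_{3t-1})=(1,0),\ (0,1),\ (0,0),\ (1,1)$ therefore give, in this order,

$$(q',q'')=(X,0),\quad(0,-Y),\quad(0,0),\quad(X,H).$$

In all four cases $c_{3t}\ge(1-\kappa)X-\rho Y\ge\frac{19}8A-\frac{15}8A>0$. If also $q_{3t}=0$, then

$$|\xi_t-\xi|=\kappa|q'+q''-A|\le7\kappa A\le21\kappa,$$

which completes the induction. For $i>3m$, the assumption in (3.1) gives $c_i=1+\xi_m>0$. This proves (3.1).

Now impose the equations $q_i=0$, $i\in I$, in increasing order of $i$. By (3.1), each $q_i$ is nonnegative on the generating vectors that satisfy the preceding equations. We thus pass through a chain of faces and arrive at the face

$$F_0=\operatorname{conv}\{q^\theta;\ \theta_i=0\text{ for all }i\in I\}.$$

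*Step 2: a dissipation inequality.* Let $q^\theta$ be one of the generating vectors of $F_0$. For block $t$ define

$$D=q'+q''-A-\xi,\qquad M=\tfrac12(q'-3q''-3A+\xi),\qquad\phi_t=4\kappa A\big(\kappa A-(1-\kappa)M\big).$$

These are affine functions of $q$, and $\xi_t=(1-\kappa)\xi-\kappa D$. Consequently

$$\Delta_t:=\phi_t+(1-\kappa)^2\xi_{t-1}^2-\xi_t^2=2\kappa(1-\kappa)(\xi D-2AM)+\kappa^2(4A^2-D^2).$$

Using $X+Y=4A$, we find the following values.

| $(\theta_{3t-2},\theta_{3t-1})$ | $D$ | $M$ | $\xi D-2AM$ | $4A^2-D^2$ |
|---|---|---|---|---|
| $(1,0)$ | $2A$ | $\xi$ | $0$ | $0$ |
| $(0,1)$ | $-2A$ | $-\xi$ | $0$ | $0$ |
| $(0,0)$ | $-A-\xi$ | $\frac12(\xi-3A)$ | $XY$ | $XY$ |
| $(1,1)$ | $2A+H$ | $\xi-\frac32H$ | $XH$ | $-(1+\rho)XH$ |

In the first two rows $\Delta_t=0$. In the last two rows $\Delta_t$ equals $\kappa(2-\kappa)XY$ and $\kappa(2-3\kappa-\rho\kappa)XH$, respectively. Both numbers are positive, because $0<\kappa\le\frac1{20}$.

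Summing over the blocks, we obtain

$$\sum_{t=1}^m(1-\kappa)^{-2t}\phi_t=\sum_{t=1}^m(1-\kappa)^{-2t}\Delta_t+(1-\kappa)^{-2m}\xi_m^2\ \ge\ 0.$$

The left side is affine in $q$, so its zeros in $F_0$ form a face $F$. This face is generated by those $q^\theta\in F_0$ for which $\xi_m=0$ and every block is of type $(1,0)$ or $(0,1)$.

*Step 3: identification of $F$.* Put $\tau_t=1$ for a block of type $(1,0)$ and $\tau_t=-1$ for one of type $(0,1)$. Then $\xi_t=(1-\kappa)\xi_{t-1}-2\kappa A_t\tau_t$, that is,

$$\xi_t=-2\kappa(1-\kappa)^ts_t. \tag{3.2}$$

In particular, $\xi_m=0$ means $s_m=0$. The only components of $q$ that can be nonzero are

$$2q_{3t-2}=3A_t(1+\tau_t)+\xi_{t-1}+\tau_t\xi_{t-1},\qquad 2q_{3t-1}=-A_t(1-\tau_t)+\xi_{t-1}-\tau_t\xi_{t-1}.$$

By (3.2), $\xi_{t-1}$ is linear in $\tau_1,\dots,\tau_{t-1}$, and $\tau_t\xi_{t-1}$ is a fixed nonzero multiple of $\tau_ts_{t-1}$. These formulas therefore define an affine map $\Lambda$ with $\Lambda(Q(r))=F$. It is block triangular, and its diagonal blocks are invertible because the matrix $\begin{pmatrix}3A_t&1\\A_t&-1\end{pmatrix}$ is. So $\Lambda$ is injective. $\square$

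The next lemma is the usual way of merging several equations into one; compare Pokutta and Van Vyve [13].

**Lemma 3.2** *Let a system of homogeneous linear equations with coefficients in $\{0,\pm1\}$ be given for $\tau\in\{-1,1\}^{m'}$, and let $m=2m'$. One can compute in polynomial time a rational $r\in[2,3]^m$ such that the sign vectors with $s_m=0$ are exactly the vectors $(\tau,-\tau)$, where $\tau$ solves the system.*

**Proof.** Add the equations $\tau_t+\tau_{m'+t}=0$, and let $B_1,B_2,\dots\in\{0,\pm1\}^m$ be the rows of the enlarged system. With $\mathbf 1=(1,\dots,1)$, put

$$r=\tfrac52\mathbf 1+\sum_{l\ge1}(4m)^{-l}B_l.$$

Since $m\sum_{l\ge1}(4m)^{-l}\le\frac13$, we have $r\in[2,3]^m$. If all equations hold, then $\mathbf 1\cdot\tau=0$ and so $s_m=0$. Otherwise, the first nonzero term of

$$s_m=\tfrac52\,\mathbf 1\cdot\tau+\sum_l(4m)^{-l}B_l\cdot\tau$$

exceeds in modulus the sum of the later ones, because each $B_l\cdot\tau$ is an integer of modulus at most $m$. $\square$

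The *correlation polytope* is

$$\mathrm{COR}_n=\operatorname{conv}\{(x_ix_j)_{i\le j};\ x\in\{0,1\}^n\}.$$

It has full dimension in $\mathbb R^{n(n+1)/2}$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that has $P$ as an affine image. It does not increase on passing to a face or an affine image, a fact used for lower bounds by Fiorini et al. [6]. Proposition 2.1 gives $\operatorname{xc}(\partial J_k(u))\le2^k$.

**Theorem 3.3** *Assume $b(a+b)>0$ and $k\ge k_0$, and let the system be at rest.*

(i) *If $n\ge2$ and $k\ge9n(n-1)$, there is a rational target for which $\partial J_k(u)$ has a face affinely isomorphic to $\mathrm{COR}_n$.*

(ii) *There is an absolute constant $c_0>0$ such that, for infinitely many $k$, some rational target gives*
$$\operatorname{xc}(\partial J_k(u))\ge2^{c_0k/\log k}.$$

**Proof.** By (2.10) it suffices to consider $K(\beta)$.

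(i) Write down the triples $(i,j,i)$, $1\le i<j\le n$, one after another. This gives a list $\iota_1,\dots,\iota_{m'}$ with $m'=3n(n-1)/2$. Apply Lemma 3.2 to the equations $\tau_t=\tau_{t'}$ for $\iota_t=\iota_{t'}$. The sign vectors with $s_m=0$ are then given by

$$\tau_t=-\tau_{m'+t}=2x_{\iota_t}-1,\qquad x\in\{0,1\}^n.$$

Each $\tau_t$ and each $\tau_ts_{t-1}$ is a polynomial of degree at most two in $x$. This defines an affine map $\Gamma$ with $\Gamma(\mathrm{COR}_n)=Q(r)$.

Conversely, each $x_i$ is an affine function of some $\tau_t$. If the positions $t,t+1,t+2$ carry $(i,j,i)$, then

$$\tau_{t+2}s_{t+1}-\tau_ts_{t-1}=r_t+r_{t+1}(2x_i-1)(2x_j-1),$$

which recovers $x_ix_j$ affinely. As $\mathrm{COR}_n$ has full dimension, $\Gamma$ is injective. Proposition 3.1 applies, since $3m=9n(n-1)$.

(ii) Göös, Jain and Watson [8, Theorem 1 and the comment following it] give graphs of bounded degree with arbitrarily large numbers $\nu$ of vertices whose independent set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. For such a graph, introduce a sign $\tau_0$, a sign $\tau_i$ for each vertex, and a sign $\tau_f$ for each edge $f=\{i,j\}$. Apply Lemma 3.2 to the equations

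$$\tau_0+\tau_i+\tau_j+\tau_f=0.$$

When $\tau_0=1$, this equation can be solved for $\tau_f$ exactly if $\tau_i,\tau_j$ are not both $1$. Hence the independent set polytope is an affine image of the face $\{\tau_0=1\}$ of $Q(r)$. Proposition 3.1 applies with $k=3m=O(\nu)$. $\square$

**Theorem 3.4** *Fix rational $a,b$ with $b(a+b)>0$. Given $k\ge k_0$ and $z^d,\ell,u\in\mathbb Q^k$ in binary notation, it is NP-complete to decide whether $0\in\partial J_k(u)$. This remains true if the system is required to be at rest.*

**Proof.** By Proposition 2.1 and Carathéodory's theorem, a positive answer is certified by at most $k+1$ words of $\Theta(u)$. The certificate is checked by linear programming. So the problem is in NP.

Membership in $\mathrm{COR}_n$ is known to be NP-complete, Pitowsky [12]. For completeness we give a short many-one reduction from 3-colourability [7].

Let a graph with $\nu$ vertices and at least one edge be given. Use the index $0$ and the indices $\iota=(f,\chi)$, where $f$ is an edge and $\chi$ is one of the nine colourings of its endpoints. Colour all vertices independently and uniformly at random, and let $x_\iota$ be the indicator that $f$ receives $\chi$. Define

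$$C_{\iota\iota'}=\mathbb E[x_\iota x_{\iota'}],\qquad C_{00}=6\cdot3^{-\nu},\qquad C_{0\iota}=\begin{cases}3^{-\nu}&\text{if }\chi\text{ uses two colours},\\0&\text{otherwise.}\end{cases}$$

These numbers are computable in polynomial time. Let $n$ be the number of indices.

Suppose that a proper colouring exists. Let $x_0$ be the indicator that the random colouring is one of its six images under permutations of the colours. Then $C$ is the matrix of second moments of $x$, so $C\in\mathrm{COR}_n$.

Conversely, let $C$ be the matrix of second moments of some random vector $x\in\{0,1\}^n$. For each edge $f$, the expectation of $(\sum_\chi x_{(f,\chi)}-1)^2$ is determined by $C$ and equals zero. So, almost surely, exactly one $\chi$ is selected for each edge. The zero entries of $C$ show that, almost surely, these selections agree at common endpoints and are proper whenever $x_0=1$. Since $C_{00}>0$, the graph is 3-colourable.

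Now take $k=\max\{k_0,9n(n-1)\}$, and take the target and the maps $\Psi,\Lambda,\Gamma$ from the proof of Theorem 3.3(i). Put

$$u=-\Psi\Lambda\Gamma(C),\qquad\ell_j=-a-u_j.$$

The system is at rest. By (2.10), $0\in\partial J_k(u)$ if and only if $\Lambda\Gamma(C)\in K(\beta)$. The range of $\Lambda\Gamma$ is the affine hull of the face $\Lambda\Gamma(\mathrm{COR}_n)$, and a polytope meets the affine hull of a face only in that face. Since $\Lambda\Gamma$ is injective, the condition is equivalent to $C\in\mathrm{COR}_n$. $\square$

**Remark.** At rest, multiplying $u$ and $1-z^d$ by a positive number multiplies $\partial J_k(u)$ by that number. The controls in Theorem 3.4 can therefore be made arbitrarily small. In particular, a constraint $u_j\in U$, as in [14], does not affect the lower bounds if $U$ is a neighbourhood of zero.

**Remark.** The weights in Lemma 3.2 differ by exponentially small amounts. We do not prove strong NP-hardness, and we do not exclude a method that reaches accuracy $\varepsilon$ in time polynomial in $k$ and $1/\varepsilon$.

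## 4 Computation

We now show that the sign condition in Theorem 3.4 cannot be weakened unless P = NP. If $b=0$, then $J_k$ is quadratic and there is nothing to prove. So let $b\ne0$ and $\kappa\le0$. The control $u$ is arbitrary.

By Proposition 2.1 and Lemma 2.2, computing $J_k^\circ(u;w)$ amounts to maximizing a linear form $\sum_i g_iq^\theta_i$ over $\theta\in\Theta(u)$. With $x_i=-\kappa\sum_{l<i}q_l$, the recursion (2.8) becomes

$$(x_i,c_i)=(x_{i-1}-\kappa q_{i-1},\ x_{i-1}+\rho q_{i-1}+\beta_i),\qquad q_i=\theta_ic_i. \tag{4.1}$$

The affine map in (4.1) preserves the order of $\mathbb R^2$, because $\kappa\le0\le\rho$.

Let $V_i(x,q)$ be the maximum of $\sum_{l\ge i}g_lq_l$ over the admissible $\theta_{i+1},\dots,\theta_k$, when (4.1) starts from $(x_i,q_i)=(x,q)$. Here $g_0=0$. Then $V_k(x,q)=g_kq$ and

$$V_{i-1}(x,q)=g_{i-1}q+\max_{\theta_i\in\Theta_i}V_i\big(x-\kappa q,\ \theta_i(x+\rho q+\beta_i)\big). \tag{4.2}$$

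**Lemma 4.1** *If $\kappa\le0\le\rho$, each function $x\mapsto V_i(x,0)$ is convex and piecewise affine, with at most $2k+1$ pieces.*

**Proof.** Let $\mathcal C_n$ be the class of convex functions $F:\mathbb R^2\to\mathbb R$ with the following two properties.

(a) $F(X+U+U')+F(X)\ge F(X+U)+F(X+U')$ for all $X$ and all $U,U'\ge0$.

(b) There is a nondecreasing map $N:\mathbb R^2\to\{0,\dots,n\}$ such that $F$ is affine on the segment $[X,Y]$ whenever $X\le Y$ and $N(X)=N(Y)$.

Property (a) is the ultramodularity studied by Marinacci and Montrucchio [11]. For convex $F$ it is equivalent to supermodularity, which is the case where $U$ and $U'$ lie on different axes. To see this, split $U$ and $U'$ into their components.

The class $\mathcal C_n$ is closed under adding affine functions and under composing with order-preserving affine maps, among them $(x,c)\mapsto(x,0)$. We claim that

$$F\in\mathcal C_n\quad\Longrightarrow\quad G(x,c):=\max\{F(x,c),F(x,0)\}\in\mathcal C_{n+2}. \tag{4.3}$$

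Clearly $G$ is convex. For (a) we use the argument of Topkis [16]. By convexity, $G(x,c)$ is the maximum of $F(x,q)$ over the interval $I(c)$ with endpoints $0$ and $c$. Let $x\le x'$ and $c\le c'$. Choose $q\in I(c)$ and $q'\in I(c')$ with $G(x',c)=F(x',q)$ and $G(x,c')=F(x,q')$. Both endpoints of $I(c)$ are nondecreasing in $c$, so $\min\{q,q'\}\in I(c)$ and $\max\{q,q'\}\in I(c')$. Therefore

$$G(x,c')+G(x',c)\le F(x,\min\{q,q'\})+F(x',\max\{q,q'\})\le G(x,c)+G(x',c').$$

For (b), put $\sigma(x,c)=\operatorname{sign}c$ if $F(x,c)>F(x,0)$, and $\sigma(x,c)=0$ otherwise. The quotient $(F(x,c)-F(x,0))/c$ is nondecreasing in $c$ by convexity, and in $x$ by (a). Hence $\sigma$ is nondecreasing on $\mathbb R^2$. So is the map

$$\Pi(x,c)=(x,\,|\sigma(x,c)|\,c),$$

and $G=F\circ\Pi$. Put $N'=N\circ\Pi+\sigma+1$. This map is nondecreasing, with values in $\{0,\dots,n+2\}$.

If $X\le Y$ and $N'(X)=N'(Y)$, then $\sigma$ is constant on $[X,Y]$ and $N(\Pi X)=N(\Pi Y)$. Thus $\Pi$ is linear on this segment and $F$ is affine on its image. This proves (4.3).

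By (4.2) and induction, $V_i\in\mathcal C_{2(k-i)}$. Restricting (b) to the line $q=0$ gives the assertion. $\square$

The following procedure discards dominated words, as in the convex hull method of [18]. Lemma 4.1 bounds the length of its lists.

**Algorithm 4.2**

1. Set $i=k$ and $V_k(\cdot,0)=0$.
2. Decrease $i$ by one, and start (4.1) from $(x_i,q_i)=(x,0)$.
3. For each $j>i$ such that $\theta_{i+1}=\dots=\theta_{j-1}=1$, $\theta_j=0$ is admissible, compute $x_j$ and $\sum_{i<l<j}g_lq_l$ as affine functions of $x$.
4. For each such $j$, list the affine functions $\sum_{i<l<j}g_lq_l+L(x_j)$, where $L$ runs through the pieces of $V_j(\cdot,0)$. If $\theta_{i+1}=\dots=\theta_k=1$ is admissible, list also the payoff of this word.
5. Keep the pieces of the upper envelope of the list, which is $V_i(\cdot,0)$. Record with each piece the index $j$ and the piece $L$ from which it came.
6. If $i>0$, go to Step 2. Otherwise return $V_0(0,0)$ and a word that attains it.

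**Theorem 4.3** *Fix rational $a,b$ with $b(a+b)\le0$, and let $k\ge k_0$. For $z^d,\ell,u,w\in\mathbb Q^k$, the number $J_k^\circ(u;w)$ can be computed with $O(k^3\log k)$ arithmetic operations on numbers of polynomial length. The element of least norm of $\partial J_k(u)$ can be computed exactly in polynomial time. In particular, $0\in\partial J_k(u)$ can be tested in polynomial time.*

**Proof.** Algorithm 4.2 is correct because it sorts the admissible words by the position of their first zero after $i$. By Lemma 4.1, each list has $O(k^2)$ entries, and its upper envelope is found with $O(k^2\log k)$ operations. Every entry is the payoff of one word, so its coefficients have polynomial length. This proves the first assertion. It also lets us maximize linear forms over $P=\partial J_k(u)$ in polynomial time.

We now use Grötschel, Lovász and Schrijver [10, Theorem 6.4.9]. For rational polytopes with a known bound on the encoding length of their vertices, exact linear optimization and exact separation reduce to each other in polynomial time. In particular, we can solve the separation problem for $P$.

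The element $d$ of least norm is the projection of zero onto the affine hull of at most $k+1$ generating vectors. So its encoding length has a known polynomial bound. We can also solve the separation problem for the polytope $\{d\}$. Let a rational point $x$ be given.

* If $x\notin P$, we separate $x$ from $P$.
* If $x\in P$, then $x=d$ exactly when $\min_P\langle x,\cdot\rangle=\langle x,x\rangle$, which we can test.
* If $x\in P$ and $x\ne d$, then $|d|<|x|$. The inequality $\langle x,d\rangle<\langle x,x\rangle$ gives a separating hyperplane.

A second application of the quoted theorem produces $d$. $\square$

## 5 Extensions

We first consider the elastoplastic oscillator $z''+z-\mathcal P[z]=u+\ell$. Its implicit Euler scheme consists of (2.2) and

$$z_j=z_{j-1}+h\omega_j,\qquad\omega_j=\omega_{j-1}+h(y_j-z_j+u_j+\ell_j), \tag{5.1}$$

with $z_0=1$ and $\omega_0=y_0=0$. We add the term $\frac h2\sum_j|\omega_j-\omega_j^d|^2$ to $J_k$, so that the target is now $(z^d,\omega^d)$. The system is at rest if $u_j+\ell_j=1$ for all $j$.

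**Proposition 5.1** *The conclusions of Theorems 3.3 and 3.4 hold for (5.1), with $k_0=20$.*

**Proof.** As before, $hu_j$ is an increasing piecewise affine function of $v_j$ once the earlier steps are known. So $u\mapsto v$ is a homeomorphism. For a fixed word, let $\zeta_j,\pi_j,\sigma_j$ be the variations of $z_j$, $\omega_j$ and $z_j-y_j$. They satisfy

$$\zeta_j=\zeta_{j-1}+h\pi_j,\qquad\pi_j-\pi_{j-1}+h\sigma_j=hw_j,\qquad\sigma_j=\theta_j(\sigma_{j-1}+h\pi_j).$$

The variation of the tracking terms is $\langle e,\pi\rangle$, where

$$e_j=\omega_j-\omega_j^d+h\sum_{l\ge j}(z_l-z^d_l).$$

At rest, the target can be chosen to give any vector $e$. Define

$$R_j=\theta_j(R_{j+1}+hp_j),\qquad p_j=p_{j+1}+he_j-hR_j,\qquad p_{k+1}=R_{k+1}=0.$$

Summation gives $\sum_j p_j\sigma_j=\sum_j R_j\pi_j$, and then $\langle p,w\rangle=\langle e,\pi\rangle$. Thus the formula of Proposition 2.1 holds with this $p^\theta$.

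In the backward numbering, $p_i=h\sum_{l\le i}(e_l-R_l)$. Hence $q=R$ solves (2.8) with

$$\rho=\frac{1-h^2}{1+h^2},\qquad\kappa=\frac{h^2}{1+h^2},\qquad\beta_i=\kappa\sum_{l\le i}e_l.$$

This gives (2.10). For $k\ge20$ we have (2.4) and $\kappa>0$, so Section 3 applies. $\square$

The difficulty is present before discretization. The play is Lipschitz in $C[0,1]$, see [4], so (1.1)–(1.3) define a locally Lipschitz function $J$ on $L^2(0,1)$.

**Theorem 5.2** *Let $b(a+b)>0$. For each $n\ge2$ there are bounded $z^d,\ell,u$ such that $\partial J(u)\subset L^2(0,1)$ is a polytope with a face affinely isomorphic to $\mathrm{COR}_n$. If moreover $a=0$, it is NP-hard to decide whether $0\in\partial J(u)$ for piecewise affine, possibly discontinuous, $z^d,\ell,u$ with rational breakpoints and coefficients.*

**Proof.** Let $h=1/(k+1)$, $t_j=jh$ and $m_j=t_j+h/2$. Put

$$\bar z(t)=1-\operatorname{dist}(t,\{t_0,\dots,t_k\}).$$

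For a given $u$, take $\ell=\bar z'-a\bar z-u$. Then the state is $\bar z$, with $y=0$. For states uniformly close to $\bar z$, the play is $y(t)=\max_{[0,t]}z-1$. Let $e=\bar z-z^d$.

Fix $w\in L^2(0,1)$, and let $u^\nu\to u$ and $s_\nu\downarrow0$. Let $\zeta^\nu,\eta^\nu$ be the difference quotients of $z,y$ between the controls $u^\nu$ and $u^\nu+s_\nu w$. By Gronwall's lemma they are uniformly bounded, and $\zeta^\nu$ is bounded in $H^1(0,1)$. On a subsequence, $\zeta^\nu\to\zeta$ uniformly and $\eta^\nu(m_j)\to\eta_j$.

On compact subsets of $(t_j,t_{j+1})$ both running maxima are eventually constant. So $\eta^\nu\to\eta_j$ on this interval.

For $1\le j\le k$, the maxima of the two states over $[m_{j-1},m_j]$ are attained at points that tend to $t_j$. The difference quotient of these maxima lies between the values of $\zeta^\nu$ at the two points, and so it tends to $\zeta(t_j)$. The same argument on $[0,m_0]$ gives $\eta_0=\zeta(0)=0$.

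The running maximum at $m_j$ is the larger of the running maximum at $m_{j-1}$ and the maximum over $[m_{j-1},m_j]$. Hence $\eta_j$ lies between $\eta_{j-1}$ and $\zeta(t_j)$. For some $\theta\in[0,1]^k$ we thus have

$$\zeta'=a\zeta+b\eta_j+w\ \text{ in }(t_j,t_{j+1}),\qquad\eta_j=\theta_j\eta_{j-1}+(1-\theta_j)\zeta(t_j). \tag{5.2}$$

The difference quotients of $J$ tend to $\int_0^1(e\zeta+uw)\,dt$. This number is affine in each $\theta_j$ separately. Therefore $J^\circ(u;w)$ is at most its maximum over $\theta\in\{0,1\}^k$.

Conversely, let $\theta\in\{0,1\}^k$. Let $\psi$ be the piecewise affine interpolant of the values $\psi(0)=\psi(1)=0$ and $\psi(t_j)=j(1-2\theta_j)$, $1\le j\le k$. Let $u^\nu$ be the control that produces the state $\bar z+\psi/\nu$. Then $u^\nu\to u$.

For large $\nu$, the maximum of this state over $[m_{j-1},m_j]$ is strictly below the previous running maximum if $\theta_j=1$, and strictly above it if $\theta_j=0$. For sufficiently small $s_\nu$ the same holds for the control $u^\nu+s_\nu w$. The limit then satisfies (5.2) with the given $\theta$. So $J^\circ(u;w)$ equals the maximum above.

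Define $p=p^\theta$ and $R$ by $-p'=ap+e$ and $-R'=p$ between the nodes, with $p(1)=R(1)=0$ and

$$R(t_j-)=\theta_jR(t_j+),\qquad p(t_j-)=p(t_j+)+b(1-\theta_j)R(t_j+).$$

Let $\eta$ be the step function with the values $\eta_j$. The function $p\zeta+bR\eta$ is continuous, vanishes at $0$ and $1$, and has the derivative $pw-e\zeta$. Hence $\int e\zeta\,dt=\int pw\,dt$, and

$$\partial J(u)=u+\operatorname{conv}\{p^\theta;\ \theta\in\{0,1\}^k\}.$$

Now let $e$ be zero on $(0,t_1)$ and equal to a constant $e_i$ on $(t_{k+1-i},t_{k+2-i})$, $1\le i\le k$. Let $p_i,R_i$ be the left limits at $t_{k+1-i}$. For fixed $e$, the function $p^\theta$ is the image of the vector $(p_i)$ under an injective affine map. Integrating over one interval gives (2.7), with

$$\lambda=\int_0^h\exp(as)\,ds,\qquad\gamma'=\int_0^h\!\int_0^s\exp(as')\,ds'\,ds,$$

$$\alpha=1+(a+b)\lambda,\qquad\mu=b,\qquad\gamma=\lambda+b\gamma'.$$

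By (2.9), $\rho=(1-b\lambda)/\alpha$ and $\kappa=\lambda^2b(a+b)/\alpha^2>0$. For large $k$ these satisfy (2.4). Lemma 2.2 and the proof of Theorem 3.3(i) give the first assertion.

If $a=0$, all coefficients are rational and the functions $p^\theta$ are piecewise affine. The reduction in Theorem 3.4 then applies, with $-u$ equal to the function that corresponds to the vector $\Psi\Lambda\Gamma(C)$. $\square$

We return to the scheme (2.1), (2.2). Algorithm 4.3 of [14] treats $y$ as a second control and minimizes the penalized cost

$$J^\varepsilon(u,y)=\frac h2\sum_{j=1}^k\big(|z_j-z_j^d|^2+|u_j|^2\big)+\frac1\varepsilon\max_j|y_j-W_j(z)|.$$

Here $z$ solves (2.1) for the given $(u,y)$, and $W_j(z)$ is the output of the play (2.2) for the input $z$.

Each $W_j$ is a continuous selection of the functions $0$ and $z_i\pm1$. So $\partial J^\varepsilon$ has only $O(k^2)$ generating vectors, and our lower bounds do not apply to it. However, the penalized stopping test answers a different question.

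**Proposition 5.3** *Let $a,b$ be arbitrary and $k\ge k_0$. Let the system be at rest, and put $u_{k+1}=0$. Then $0\in\partial J^\varepsilon(u,0)$ whenever*

$$\frac1\varepsilon\ge\sum_{j=1}^k\Big(2|u_j-u_{j+1}|+2h|1-z^d_j|+h(2|a|+|b|)|u_j|\Big). \tag{5.3}$$

**Proof.** The map $(u,y)\mapsto(z,y)$ is an affine bijection. We use the variables $(z,y)$ and the Euclidean scalar product. The quadratic part of $J^\varepsilon$ has the gradient $(g,g')$, where

$$g_j=h(1-z_j^d)+(1-ha)u_j-u_{j+1},\qquad g'_j=-hbu_j.$$

Near the state at rest, $W_j(z)=0$ if all $z_i<1$, and $W_j(z)=z_j-1$ if $1<z_1<\dots<z_k$. In both regions we may choose $y$ so that any prescribed index and sign alone attain the maximum in $J^\varepsilon$.

The generalized gradient of this maximum therefore contains the vectors $\pm(0,\mathbf e_j)$ and $\pm(-\mathbf e_j,\mathbf e_j)$, where $\mathbf e_j$ are the unit vectors. Their convex hull contains $-\varepsilon(g,g')$ as soon as $\varepsilon\sum_j(2|g_j|+|g'_j|)\le1$. This follows from (5.3). $\square$

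For any given $\varepsilon$, the instances of Theorem 3.4 can be scaled so that (5.3) holds. The penalized test then accepts all of them, whether or not they are stationary for $(\mathbf P_k)$.

A simple example is $u=0$, $z^d=0$, $\ell_j=-a$. For every $k\ge k_0$ and every $\varepsilon\le\frac12$, the algorithm of [14] stops at $(u,y)=(0,0)$. Yet $0\notin\partial J_k(0)$, because (2.6) shows that every $p^\theta$ is positive at the final time step.
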